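# PENALIZED B-SPLINES VERSUS QUANTILE SMOOTHING SPLINES: THE EXPONENT 15/16

Claude

*Autonomous unpublished manuscript*

Portnoy proposed approximating a quantile smoothing spline by confining its breakpoints to a subgrid of the design. We find the order of the resulting error. Suppose that the design is equally spaced, the errors are i.i.d. with a density that is positive and Lipschitz near the quantile, the regression function has a bounded second derivative, and the smoothing parameter has order $n^{1/5}$. Let the subgrid have mesh $n^{-\beta}$, where $1/5<\beta\le 1/3$, and put $\varepsilon=n^{1/5-\beta}$. Then the root mean squared distance between the two fits is $n^{-2/5}\varepsilon^{15/16}$, up to a factor $n^{o_p(1)}$. Convergence is thus slower than first order in the mesh, although an essentially first order bound holds at all but a vanishing fraction of the design points. For least squares fitting with normal errors, the same results hold for $1/5<\beta<11/15$, and no function of the binned data has a better exponent.

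*AMS subject classifications.* 62G08, 62G20, 65D07.

*Key words and phrases.* Conditional quantiles, total variation penalty, trend filtering, binning, lower bounds.

**1. Introduction.** The quantile smoothing spline of Koenker, Ng and Portnoy (1994) minimizes

$$\sum_{i=1}^n\rho_\tau(Y_i-g(x_i))+\lambda V(g'),\tag{1.1}$$

where $\rho_\tau(y)=y(\tau-I(y<0))$ and $V$ denotes total variation. The minimizer $\hat g$ may be taken piecewise linear, with breakpoints at design points. Portnoy (1997) suggested allowing breakpoints only on a subgrid, and called the resulting estimate $\tilde g$ a penalized B-spline. It is easier both to compute and to analyze. With mesh near $n^{-1/5}$ he obtained the optimal uniform rate for $\tilde g$, while his uniform convergence theorem for $\hat g$ has rate $n^{-4/45}(\log n)^{1/2}$. He expected the two estimates to be close when the subgrid is fine, but gave no rate. Our question is how far refining the subgrid can improve the approximation.

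We use his model,

$$Y_i=g_0(x_i)+U_i,\qquad x_i=i/n,\tag{1.2}$$

with i.i.d. errors and $\lambda$ of order $n^{1/5}$. The natural horizontal and vertical units are then $n^{-1/5}$ and $n^{-2/5}$. Let $\varepsilon$ be the mesh in these units. Three orders for the distance suggest themselves. Interpolating $\hat g$ on the subgrid costs about $\varepsilon^{3/2}$ in root mean square. Moving a breakpoint to a neighboring subgrid point costs about $\varepsilon$. The usual convexity argument gives the upper bound $\varepsilon^{3/4}$. We show that the true order is $\varepsilon^{15/16}$, for every $g_0$ with a bounded second derivative, provided the error density is regular near the quantile and the subgrid has about $n^\beta$ points, $1/5<\beta\le1/3$.

The exponent has the following informal explanation. Breakpoints occur where a doubly summed residual process touches a barrier. This process looks locally like integrated Brownian motion, so imposing the barrier only on the subgrid displaces it by about $\varepsilon^{3/2}$. With probability about $(\varepsilon/r)^{3/2}$, a breakpoint has a rival at distance $r$ which comes this close to touching. The fit must then either move the breakpoint, a change of size $r$, or tilt the process, a change of size $\varepsilon^{3/2}/r$. The contribution to the mean square is

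$$(\varepsilon/r)^{3/2}\min\{r,\varepsilon^{3/2}/r\}^2 .$$

This is largest at $r=\varepsilon^{3/4}$, where it equals $\varepsilon^{15/8}$.

Most earlier work on total variation penalties concerns the distance to $g_0$. See Mammen and van de Geer (1997), who also treat restricted knots, and Madrid Padilla and Chatterjee (2022) for quantiles. Ghoshal and Chatterjee (2026) give pointwise results for piecewise constant quantile fits. Tibshirani (2014) bounds the distance between trend filtering and locally adaptive splines, but these coincide in the piecewise linear case. The closest studies of grid refinement concern inverse problems with smooth measurements. Duval and Peyré (2015) describe the support of the grid solution at low noise, and Debarre, Denoyelle and Fageot (2022) prove uniform convergence of grid solutions and study the rate numerically. The dual function is smooth in those problems, whereas its roughness determines the rate here. We know of no earlier sharp rate for the present problem, with either loss.

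Several ideas are borrowed. Integrated Brownian motion enters convex regression in the same way [Groeneboom, Jongbloed and Wellner (2001)]. The square root in Lemma 3.2 is suggested by the work of Sinai (1992) and Bertoin (1998) on its convex minorant. The proof of that lemma localizes the use of Stein's identity for counting pieces, as in Meyer and Woodroofe (2000) and Tibshirani and Taylor (2012). The link between near ties and sensitivity to slight Gaussian resampling is a theme of Chatterjee (2014).

Section 2 states the results and reduces the quantile problem to least squares. Section 3 bounds the frequency of close breakpoints and of near contacts. Sections 4 and 5 prove the upper and lower bounds.

**2. Main results and reduction to least squares.** We absorb the $\tau$th quantile of the errors into $g_0$ and impose the following conditions.

F. The error distribution satisfies $F(0)=\tau\in(0,1)$, and has a positive Lipschitz density $f$ in a neighborhood of $0$.

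G. The function $g_0$ has a bounded second derivative.

S. The parameter $\lambda$ is nonrandom, and $\lambda n^{-1/5}$ is bounded away from $0$ and $\infty$. The subgrid $\Gamma$ is a nonrandom set of design points which cuts $[x_1,x_n]$ into *cells* with lengths between $n^{-\beta}$ and $2n^{-\beta}$.

Write $\varepsilon=n^{1/5-\beta}$ and $\|g\|_n^2=n^{-1}\sum g(x_i)^2$.

THEOREM 2.1. *Assume* F, G *and* S, *with $1/5<\beta\le1/3$. Let $\hat g$ and $\tilde g$ be any minimizers of* (1.1) *among linear splines with breakpoints in the design and in $\Gamma$, respectively. Fix $\nu>0$.*

(i) *With probability tending to* 1,

$$n^{-2/5-\nu}\varepsilon^{15/16}\le\|\tilde g-\hat g\|_n\le n^{-2/5+\nu}\varepsilon^{15/16}.\tag{2.1}$$

(ii) *The number of indices with $|\tilde g(x_i)-\hat g(x_i)|>n^{-2/5+\nu}\varepsilon$ is $o_p(n)$.*

(iii) *The lower bound in* (2.1) *persists if $\tilde g$ is computed with any other smoothing parameter satisfying* S.

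THEOREM 2.2. *Assume* G *and* S, *with $1/5<\beta<11/15$. Let the errors be $\mathscr N(0,\sigma^2)$, $\sigma>0$, and replace $\rho_\tau(y)$ by $y^2/2$. Then* (i) *and* (ii) *of Theorem* 2.1 *hold. Moreover, the lower bound in* (2.1) *holds with $\tilde g$ replaced by any statistic that depends on the data only through the sums of $Y_i$ and of $x_iY_i$ over the cells.*

REMARKS. (i) The statistic in Theorem 2.2 need not be a spline, and it may use knowledge of $g_0$ and $\sigma$.

(ii) The restriction $\beta\le1/3$ comes from the approximation in Lemma 2.2. We do not determine the rate for quantile fits on finer subgrids.

We begin by changing units. Put $N=n^{1/5}$, $\delta=N^{-4}$ and $\ell=\log n$. A function $g$ becomes $h(t)=N^2g(t/N)$, the design points become $t_i=i\delta$, and the cells have lengths between $\varepsilon$ and $2\varepsilon$. Let $G$ be the rescaled $g_0$, and write $u=h-G$. Functions on the lattice are interpolated linearly when necessary.

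The symbol $\int$ means $\delta$ times a sum over design points, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the associated inner product and norm. Let $D$ and $\Delta$ be the forward first and central second difference quotients. Then $b=\delta\Delta h$ gives the jumps of $h'$, and $\Delta G$ is bounded. A *dual function* is a function $v$ on $\delta\mathbb Z$ vanishing outside $\{t_2,\dots,t_{n-1}\}$. It satisfies

$$\langle\Delta v,h\rangle=\sum_t v(t)b(t).$$

Positive constants are denoted by $c$ and $C$, and $n$ is always large. We write $A\preceq B$ if $A\le n^{o(1)}B$, where the factor is nonrandom and uniform in locations and scales. An event is *overwhelming* if its complement has probability $O(n^{-k})$ for every $k$. In the new units, (2.1) says that the squared distance between the fits is $N\varepsilon^{15/8}$ up to a factor $n^{\pm2\nu}$.

For least squares, put $a=\lambda/N$, $\xi_i=N^2U_i$ and $\Theta_i(y)=y$. The fit minimizes $\frac12\|Z-h\|^2+a\sum|b|$, where $Z=G+\xi$. For quantiles, put $a=\lambda/(Nf(0))$ and

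$$\xi_i=\frac{N^2}{f(0)}\{\tau-I(U_i\le0)\},\qquad\Theta_i(y)=\frac{N^2}{f(0)}\{I(N^2U_i\le y)-I(U_i\le0)\}.$$

For all four fits, the subgradient conditions say that there is a dual function $v$ with

$$\Delta v=\xi-\theta,\qquad|v|\le a\ \text{ at permitted breakpoints},\qquad vb=a|b|,\tag{2.2}$$

where $\Theta_i(u(t_i)-)\le\theta_i\le\Theta_i(u(t_i))$. Indeed, the score vector $\xi-\theta$ is orthogonal to affine functions, so it has the form $\Delta v$, and testing against $(\cdot-t)_+$ gives the remaining conditions. Note that $\theta u\ge0$.

By Hoeffding's inequality or the normal tail bound, it is overwhelming that

$$\Big|\int_J\xi\Big|\le\ell\Big(\int_J1\Big)^{1/2}\quad\text{for all intervals }J.\tag{2.3}$$

Let $y^*=\min(y,N^2)$ for quantiles and $y^*=y$ for least squares. It is also overwhelming that, for all $y\ge1$ and all intervals $J$ of length at least $\varepsilon/10$,

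$$cy^*\int_J1\le\int_J|\Theta(\pm y)|\le Cy^*\int_J1.\tag{2.4}$$

For quantiles, the relevant binomial counts have means at least $c\varepsilon N^2\ge cN$. So (2.4) follows from Chernoff's bound at dyadic $y\le N^2$ and monotonicity.

Two elementary inequalities will be used. If $|\int_Jk_1|\le B$ for all subintervals $J$ of $I$, summation by parts gives

$$\Big|\int_Ik_1k_2\Big|\le B\Big(\max_I|k_2|+\int_I|Dk_2|\Big).\tag{2.5}$$

If $I$ has length $s\ge10\delta$, comparison with a suitable chord between its outer thirds gives

$$\max_I|Dk|\le Cs^{-2}\int_I|k|+\int_I|\Delta k|.\tag{2.6}$$

LEMMA 2.1. *When* (2.3) *and* (2.4) *hold, each of the four fits satisfies $|u|+|Du|\le C\ell^4$, and $\sum_I|b|\le C\ell^4$ on every unit interval $I$.*

PROOF. Fix $t_0$ and let $\chi(t)=1/\cosh(t-t_0)$. Take the inner product of (2.2) with $\chi u$. Use the product rule for $\Delta(\chi u)$, the inequality $v\Delta u\ge a|\Delta u|-C(1+|v|)$, and (2.5) on intervals of length about 1. This gives

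$$\int\chi(\theta u+a|\Delta u|)\le C\int\chi(\ell+|v|)\big(1+|u|+|Du|+|Du(\cdot-\delta)|\big).\tag{2.7}$$

For an unrestricted fit, $|v|\le a$. For a restricted fit, this holds at the ends of each cell $Q$, and inside $Q$ we have $|v|\le a+C\varepsilon\ell+C\varepsilon\int_Q|\theta|$.

To control the last term, let $M$ be the larger of 4 and the maximum of $|u|$ on the closed cell. There $u$ is linear up to a function with bounded second derivative, so $|Du|\le CM/\varepsilon$. By (2.4), the last term contributes at most $C\varepsilon^2MM^*\max_Q\chi$ to (2.7). If $M=4$, this is harmless. If $M>4$, then $|u|>M/2$ on a subinterval of length $\varepsilon/10$, so $\int_Q\theta u\ge c\varepsilon MM^*$ and the contribution is absorbed on the left. In every case,

$$\int\chi(\theta u+|\Delta u|)\le C\ell\int\chi(1+|u|+|Du|).$$

Let $K=A\ell^2$, with $A$ a large constant. If $\min_Q|u|\ge K$, then (2.4) gives $\int_Q\theta u\ge c\varepsilon K\min_Q|u|$. Hence on every cell,

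$$K\int_Q|u|\le C\int_Q\theta u+C\varepsilon K^2+C\varepsilon K\int_Q|Du|.$$

Since $\varepsilon K\to0$, it follows that

$$\int\chi(K|u|+|\Delta u|)\le CK^2+C\ell\int\chi(|u|+|Du|).$$

By (2.6), $\int\chi|Du|\le C\int\chi(s^{-1}|u|+s|\Delta u|)$. Take $s$ to be a small multiple of $1/\ell$, and then take $A$ large. We obtain $\int\chi(|u|+|\Delta u|)\le C\ell^4$, and (2.6) with $s=1$ finishes the proof. □

As a by-product, $\max_i|\hat g(x_i)-g_0(x_i)|=O_p(n^{-2/5}\log^4n)$ under the conditions of Theorem 2.1, and likewise for $\tilde g$.

LEMMA 2.2. *Under the conditions of Theorem* 2.1, *one can construct normal errors with variance $\tau(1-\tau)/f(0)^2$ having the following property. With probability tending to* 1, *each quantile fit $h^{\rm q}$ and the least squares fit $h$ with the same $a$ and the same permitted breakpoints satisfy $\|h^{\rm q}-h\|^2\preceq N^{-1/3}$.*

PROOF. Mark quantile quantities by a superscript, and put $e=h^{\rm q}-h$. By (2.2), $\sum(v^{\rm q}-v)(b^{\rm q}-b)\ge0$. Therefore

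$$\|e\|^2\le\langle R,e\rangle,\qquad R=(\xi^{\rm q}-\xi)+(u^{\rm q}-\theta^{\rm q}).$$

We claim that $|\int_JR|\preceq N^{-1}$ for all intervals of length at most 2. Komlós, Major and Tusnády (1976) show that the first $n$ partial sums of bounded centered i.i.d. variables can be coupled with normal partial sums, with maximal error $O_p(\log n)$. So the first part of $R$ contributes $\preceq N^{-2}$.

Next, $N^2f(0)\int_J\theta^{\rm q}$ is the signed number of points $(t_i,N^2U_i)$ between the axis and the graph of $u^{\rm q}$ over $J$, with points on the graph counted fractionally. Consider dyadic squares of side $s\in[1/N,1]$ within distance $\ell^5$ of the axis. Each has expected count at most $CN^2s^2$. By Bernstein's inequality, it is overwhelming that every count is within $\ell^2Ns$ of its mean.

By Lemma 2.1, the regions above and below the axis have boundaries of length $\preceq1$. Each is thus a disjoint union of $\preceq1/s$ squares of each side $s$, together with a boundary part covered by $\preceq N$ of the smallest squares. Consequently the signed count differs from $\sum_{t_i\in J}\{F(N^{-2}u^{\rm q}(t_i))-\tau\}$ by $\preceq N$. Condition F now gives the claim.

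Apply (2.5), then (2.6) with $s=N^{-1/3}$, and use $\int|\Delta e|\preceq N$:

$$\|e\|^2\preceq N^{-1}\int(|e|+|De|)\preceq N^{-1/6}\|e\|+N^{-1/3}.\qquad\square$$

If $\beta\le1/3$, then $N\varepsilon^{15/8}\ge N^{-1/4}$ and $N\varepsilon^2\ge N^{-1/3}$. Also, the restricted least squares fit is a function of the cell sums for any nonrandom smoothing parameter. Thus Theorem 2.1 follows from Theorem 2.2 and Lemma 2.2, using Chebyshev's inequality for part (ii). It remains to prove Theorem 2.2.

**3. Breakpoints and near contacts.** From now on, $\xi$ has density proportional to $\exp(-\|\xi\|^2/2\sigma^2)$. The unrestricted fit has associated quantities $h,b,v$, and the restricted fit has $\tilde h,\tilde b,\tilde v$. Thus $Z=h+\Delta v=\tilde h+\Delta\tilde v$, and (2.2) characterizes these fits. Put

$$z=a-|v|,\qquad\eta=\ell^2\varepsilon^{3/2},\qquad\kappa_0=\ell^{-5}.$$

Let $T_1<\dots<T_p$ be the breakpoints of $h$, and let $s_j$ be the sign of $b(T_j)$. Let $d_j\le d_j'$ be the distances from $T_j$ to the two nearest other breakpoints. Let $I_j$ be the set of design points for which $T_j$ is a nearest breakpoint.

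Fix a smooth $\Phi:\mathbb R\to[0,1]$ which equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. A *bump* of scale $\kappa\ge\delta/4$ and center $x$ is $\phi(t)=\Phi((t-x)/\kappa)$. Its *core* is the set $|t-x|\le\kappa/2$. If $\phi$ is a dual function, then by (2.5),

$$\|\Delta\phi\|^2\le C\kappa^{-3},\qquad|\langle\xi,\Delta\phi\rangle|\le C\kappa^{-2}\max_J\Big|\int_J\xi\Big|,\tag{3.1}$$

where $J$ ranges over subintervals of $[x-\kappa-\delta,x+\kappa+\delta]$. Under (2.3), the last bound is at most $C\ell\kappa^{-3/2}$.

Let $\mathscr E$ be the event that (2.3) holds and that, in every subinterval of $[t_1,t_n]$ of length $\ell^2$, the positive and negative parts of $b$ each sum to at least 1. This event is overwhelming. Indeed, for a bump of scale 1,

$$\sum\phi b=\langle\Delta\phi,\xi+G-\Delta v\rangle=\langle\Delta\phi,\xi\rangle+O(1),$$

and each such interval carries $c\ell^2$ bumps giving independent normal variables with variances bounded below.

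On $\mathscr E$ we have $d_j'\le C\ell^2$, and $I_j$ lies within $\ell^2$ of $T_j$. By (2.3) and Lemma 2.1, $Dv$ and $D\tilde v$ oscillate by at most $C(\ell s^{1/2}+\ell^4s)$ over a distance $s$. Since $|\tilde v|\le a$ on $\Gamma$, and $v$ has an extremum at each $T_j$, it follows that

$$|Dv|\le C\ell^4,\qquad|\tilde v|\le a+\eta,\qquad z(t)\le\eta\ \text{ if }|t-T_j|\le2\varepsilon.\tag{3.2}$$

In particular, $v$ changes by $o(1)$ over distances $O(\kappa_0)$, and no breakpoint lies within $3\kappa_0$ of the boundary.

For a dual function $w$, let $w^\sharp(t)$ be the maximum of $|w|+|Dw|$ within distance 1 of $t$.

LEMMA 3.1. *On $\mathscr E$, if $s_jw(T_j)\le\eta$ for all $j$, then*

$$w^\sharp(t)^2\le C\ell^6\Big(\eta^2+\int_{[t-3\ell^2,\,t+3\ell^2]}(\Delta w)^2\Big).$$

PROOF. Every interval of length $\ell^2$ contains breakpoints of both signs, and hence a point where the interpolated $|w|$ is at most $\eta$. An interval $I$ of length $3\ell^2$ contains two such points at least $\ell^2$ apart. So on $I$ we have $|Dw|\le2\eta+\int_I|\Delta w|$ and $|w|\le\eta+3\ell^2\max_I|Dw|$. Now apply the Cauchy–Schwarz inequality. □

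LEMMA 3.2. $E\big[I(\mathscr E)\sum_j(d_j^{1/2}d_j')^{-1}\big]\preceq N$. *In particular, $Ep\preceq N$, and the expected number of $j$ with $d_j<q$, counted on $\mathscr E$, is $\preceq q^{1/2}N$.*

PROOF. Let $\Pi$ be the orthogonal projection onto linear splines with breakpoints $T_1,\dots,T_p$. The set of $Z$ giving specified breakpoints and signs is convex. On this set $h=\Pi Z-\Pi\Delta v$, and the last term is constant. Thus the Lipschitz map $Z\mapsto h$ has derivative $\Pi$ almost everywhere. Gaussian integration by parts [Stein (1981)] gives, for each fixed bump that is a dual function,

$$\sigma^2E\|\Pi\Delta\phi\|^2=E\Big[\langle\xi,\Delta\phi\rangle\sum\phi b\Big].$$

Multiply by $\kappa^{3/2}$ and sum over such bumps with dyadic scales $\kappa\in[\delta/4,\kappa_0]$ and centers in $\kappa\mathbb Z$. By (3.1) and Lemma 2.1, the right side is $\preceq N$. The complement of $\mathscr E$ contributes negligibly, since $\|h\|\le\|Z\|$.

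On $\mathscr E$, assign to $T_j$ the largest dyadic $\kappa\le\min(d_j/2,\kappa_0)$, and a bump of that scale whose core contains $T_j$. Then $\kappa\succeq d_j$. The bump vanishes at all other breakpoints, so distinct breakpoints receive distinct bumps.

Let $B$ be the tent of height 1 whose three nodes are $T_j$ and its two nearest breakpoints. Then $\Pi B=B$ and $\|B\|^2\le2d_j'$. The slope of $B$ jumps by at least $1/d_j$ in absolute value at $T_j$. Therefore

$$\kappa^{3/2}\|\Pi\Delta\phi\|^2\ge\kappa^{3/2}\frac{\langle\Delta\phi,B\rangle^2}{\|B\|^2}\ge\frac{\kappa^{3/2}}{2d_j^2d_j'}\succeq\frac1{d_j^{1/2}d_j'}.$$

This proves the first assertion. The others follow from $d_j\le d_j'\preceq1$. □

LEMMA 3.3. *Almost surely, for all $j$, all $r\ge\delta$ and all $s>0$,*

$$P\big(\mathscr E,\ z(t)\le s\text{ for some }t\in I_j\text{ with }r\le|t-T_j|\le2r\ \big|\ h\big)\preceq sr^{-3/2}.$$

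PROOF. We may suppose that $r\le\ell^2$. Let $\kappa$ be the largest dyadic number not exceeding $\min(r/2,\kappa_0)$, so that $\kappa\succeq r$. The points in question are at least $r$ from every breakpoint. They are therefore covered by the cores of $\preceq1$ bumps of scale $\kappa$, centered in $\kappa\mathbb Z$, that vanish at all breakpoints. It suffices to treat one fixed bump $\phi$ and a dyadic $s\le\kappa^{3/2}$.

Let $\mathscr A$ be the event that $\mathscr E$ holds, $\phi$ vanishes at the breakpoints, and the maximum of $v$ on the core is at least $a-s$. The other sign is symmetric. On $\mathscr A$ we have $v\ge a/2$ on the support of $\phi$. So for $0\le y\le\kappa^{3/2}/\ell$, the data $Z-y\Delta\phi$ have the same fit $h$, with dual function $v-y\phi$. By (3.1), this translation changes the normal density by a bounded factor.

The translates of $\mathscr A$ with $y=0,2s,4s,\dots$ are disjoint, because the new maximum on the core lies in $[a-y-s,a-y]$. Thus, for every Borel set $B$,

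$$P(h\in B)\ge c\,\frac{\kappa^{3/2}}{\ell s}\,P(\mathscr A,\ h\in B).\qquad\square$$

**4. The upper bounds.** We work on $\mathscr E$. Put $e=h-\tilde h$ and $w=\tilde v-v$. Then $\Delta w=e$, and $s_jw(T_j)\le\eta$ by (3.2), so Lemma 3.1 applies. The identity $\|e\|^2=\sum w(b-\tilde b)$ gives the crude bound $\|e\|^2\preceq N\eta$. We improve it by subtracting from $w$ a smooth function that accounts for the displacement of the barrier.

Define $\gamma_j=\min\{\eta,\eta^2/(d_j^2d_j')\}$. Since $\gamma_j\le\eta^{5/4}(d_j^2d_j')^{-1/4}$ and $d_j'\preceq1$, Lemma 3.2 gives

$$E\Big[I(\mathscr E)\sum_j\gamma_j\Big]\preceq N\eta^{5/4}.\tag{4.1}$$

Call $T_j$ *separated* if $d_j^2d_j'\ge\eta$. In that case $d_j/\varepsilon\to\infty$, and (3.2) shows that $\alpha_j=\min_{\Gamma\cap I_j}z$ is at most $\eta$. For other $j$, put $\alpha_j=0$. With $T_j^*$ denoting the nearest other breakpoint, let

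$$\zeta=\sum_js_j\alpha_j\varphi_j,\qquad\varphi_j(t)=\frac{t-T_j^*}{T_j-T_j^*}\,\Phi\Big(\frac{t-T_j}{\min(d_j',\kappa_0)}\Big).$$

The function $\varphi_j$ equals 1 at $T_j$ and vanishes at all other breakpoints. Its support has length at most $2d_j'$ and does not extend beyond $T_{j\pm2}$. Also $|D\varphi_j|\preceq1/d_j$, and $|\varphi_j|$, $|D\varphi_j|$ and $|\Delta\varphi_j|$ are all $\preceq1/(d_jd_j')$. Hence

$$|\zeta(t)|\le\alpha_j+\Lambda_j|t-T_j|\ \text{ on }I_j,\qquad\Lambda_j=\ell^C\max_{|k-j|\le2}\gamma_k^{1/2}.\tag{4.2}$$

Note that $\Lambda_j$ depends only on $h$, and $\Lambda_j\preceq\eta^{1/2}$. Finally, put

$$R_j=\max\{|t-T_j|:t\in I_j,\ z(t)\le\eta+\Lambda_j|t-T_j|\},$$

$$\bar R_j=\min(R_j,\eta^{1/2}),\qquad S_j=\gamma_j+\bar R_j^2+\Lambda_jR_j.$$

PROPOSITION 4.1. *Let $\chi(t)=1/\cosh((t-t_0)/\ell^5)$. On $\mathscr E$, uniformly in $t_0$,*

$$\int\chi e^2\preceq\eta^2+\sum_j\chi(T_j)S_j.\tag{4.3}$$

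PROOF. Put $W=\int\chi(e^2+\eta^2)$. Lemmas 3.1 and 2.1 give

$$\int\chi\,(w^\sharp)^2\le C\ell^8W,\qquad\sum\chi|b|(w^\sharp)^2\preceq W.\tag{4.4}$$

Since $|\Delta(\chi w)-\chi e|\le C\ell^{-5}\chi w^\sharp$, we obtain

$$\int\chi e^2\le\frac{CW}{\ell}+\langle\Delta(\chi\zeta),e\rangle+\sum\chi(w-\zeta)b-\sum\chi(w-\zeta)\tilde b.\tag{4.5}$$

The supports of the $\varphi_j$ have bounded overlap, so the inner product is $\preceq\{W\sum\chi(T_j)\gamma_j\}^{1/2}$.

Consider the first sum. We always have $s_j(w-\zeta)(T_j)\le\eta$. Suppose that $T_j$ is separated and $R_j\le\eta^{1/2}$. The point $t\in\Gamma$ attaining $\alpha_j$ is within $R_j$ of $T_j$, so $v(t)$ has sign $s_j$. Thus $s_jw(t)\le a-|v(t)|=\alpha_j$, and $s_j(w-\zeta)(T_j)\le R_jw^\sharp(T_j)$. In the remaining cases, either $\gamma_j=\eta$ or $\bar R_j^2=\eta$. So for every $j$,

$$s_j(w-\zeta)(T_j)\le\gamma_j+\bar R_j^2+\bar R_jw^\sharp(T_j).$$

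For the second sum, let $t\in\Gamma\cap I_j$ be a breakpoint of $\tilde h$ with sign $\tilde s$. Since $\tilde s\tilde v(t)=a$,

$$-\tilde s(w-\zeta)(t)\le|\zeta(t)|-z(t)\le\Lambda_jR_j.$$

To see the last inequality, note that a positive difference forces $|t-T_j|\le R_j$ by (4.2), and that $z(t)\ge\alpha_j$.

By Lemma 2.1, $|b(T_j)|$ and $\sum_{I_j}|\tilde b|$ are $\preceq1$. Write $S=\sum\chi(T_j)S_j$. After absorbing $CW/\ell$, the bounds (4.4) and (4.5) give $W\preceq\eta^2+S+(WS)^{1/2}$, which implies (4.3). □

PROOF OF THE UPPER BOUNDS IN THEOREM 2.2. By Lemma 3.3,

$$P(\mathscr E,\ r\le R_j\le2r\mid h)\preceq(\eta+\Lambda_jr)r^{-3/2}.\tag{4.6}$$

Summing over $r=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to $\ell^2$ gives

$$E[I(\mathscr E)\Lambda_jR_j\mid h]\preceq\Lambda_j(\varepsilon+\Lambda_j)\preceq\varepsilon^2+\Lambda_j^2,$$

$$E[I(\mathscr E)\bar R_j^2\mid h]\preceq\varepsilon^2+\max_r\,\min(r^2,\eta)(\eta+\eta^{1/2}r)r^{-3/2}\preceq\eta^{5/4}.$$

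Now sum (4.3) over integers $t_0\in[0,N]$, and use (4.1) and $Ep\preceq N$. The result is

$$E[I(\mathscr E)\|e\|^2]\preceq N\eta^{5/4}\preceq N\varepsilon^{15/8}.$$

Markov's inequality gives the upper bound in (2.1).

For (ii), we may take $\nu$ small. Put $q=n^{-\nu/2}$, and call $T_j$ exceptional if $R_j>\varepsilon/q$ or if $d_k<q$ for some $|k-j|\le2$. By Lemma 3.2 and (4.6), the expected number of exceptional breakpoints is $\preceq(q^{1/2}+\varepsilon^{1/4})N$. Every other breakpoint has $S_j\preceq\varepsilon^2/q^2$.

All but $o_p(N)$ integers $t_0$ are farther than $\ell^7$ from every exceptional breakpoint. For these integers, the exceptional terms of (4.3) have weights at most $2\exp(-\ell^2)$ and are negligible. Summing (4.3) over them shows that $\int e^2\preceq(N+p)\varepsilon^2/q^2$ after $o_p(n)$ design points are removed. Chebyshev's inequality gives (ii). □

**5. The lower bound.** We first show that many breakpoints have a rival. We then perturb the data without changing the cell sums, and show that the unrestricted fit must respond at a positive fraction of these breakpoints.

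Let $q=n^{-\nu'}$, where $\nu'>0$ is fixed and sufficiently small in terms of $\beta$. Put

$$r=\varepsilon^{3/4},\qquad s=q^3\varepsilon^{3/2},\qquad k=q^7N\varepsilon^{3/8}.$$

Because $\beta<11/15$, we may assume that $k\to\infty$, $q\varepsilon/\delta\to\infty$ and $r/q<q/2$.

Call a breakpoint $T$ *isolated* if $b(T)\ge q$ and every other breakpoint is at least $q$ away. Consider the growth condition

$$a-v(t)\ge q|t-T|^{3/2}.\tag{5.1}$$

An isolated breakpoint is *regular* if (5.1) holds for $|t-T|\le q/2$. It is *fragile* if (5.1) holds for $-q/2\le t-T\le r$ and it has a *rival*. A rival is a design point in $J_T=[T+r,T+r/q]$, at distance at least $q\varepsilon$ from $\Gamma$, where $a-v\le2s$.

LEMMA 5.1. *With probability tending to* 1, *there are at least $qN$ regular breakpoints.*

PROOF. On $\mathscr E$, the positive jumps sum to at least $N/(2\ell^2)$, and each is $\preceq1$. Jumps smaller than $q$ contribute at most $qp$. The expected number of breakpoints with $d_j<q$ is $\preceq q^{1/2}N$. By Lemma 3.3, summed over dyadic distances, the expected number of isolated breakpoints that are not regular is $\preceq qN$. Markov's inequality shows that, with probability tending to 1, the regular breakpoints carry total jump at least $N/(4\ell^2)$. □

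PROPOSITION 5.1. *With probability tending to* 1, *there are more than $k$ fragile breakpoints.*

PROOF. We create a rival by two translations of the data, neither of which changes the fit.

(i) *Scales at which the noise is moderate.* Let $H=\ell^{1/3}$, and let $\Omega(t,\kappa)$ be the maximum of $|\int_J\xi|$ over intervals $J\subset[t-5\kappa,t+5\kappa]$. Consider two lists of scales,

$$\kappa_i=\kappa_*\ell^{4i},\qquad1\le i\le\lceil\ell^{2/3}\rceil,$$

the first with $\kappa_*=r$ and the second with $\kappa_*=q\varepsilon$. In each list, $\kappa_i\preceq\kappa_*$. Let $\mathscr E'$ be the event that $\mathscr E$ holds and every design point $t$ has a scale in each list with $\Omega(t,\kappa)\le H\kappa^{1/2}$.

We claim that $P(\mathscr E')\to1$. Under (2.3), $\Omega(t,\kappa_i\ell^{-4})\le\kappa_i^{1/2}$. So failure at scale $\kappa_i$ requires a sum exceeding $(H-1)\kappa_i^{1/2}/2$ in absolute value on a subinterval of $\{5\kappa_i\ell^{-4}<|\cdot-t|\le5\kappa_i\}$. For different $i$ these events are independent, and each has probability at most $\exp(-cH^2)$ by Lévy's inequality. The claim follows because $n\exp(-c\ell^{4/3})\to0$.

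(ii) *The cost of a translation.* Fix a design point $t$, a listed scale $\kappa$, and the bump $\phi$ of scale $\kappa$ centered at $t+3\kappa$ or $t-3\kappa$. Suppose that

- $\phi$ is a dual function vanishing at all breakpoints;
- $v$ has a local maximum at $t$;
- $|u|\le C\ell^4$ and $\Omega(t,\kappa)\le2H\kappa^{1/2}$.

Since $\Delta v=\xi-u$, we have $|Dv|\le CH\kappa^{1/2}$ within $4\kappa$ of $t$. Let $m(y)$ be the minimum of $a-v-y\phi$ on the support of $\phi$. This function is nonincreasing and 1-Lipschitz, and $m(y_0)\le a-v(t)$ for $y_0=CH\kappa^{3/2}$.

As long as $y\ge0$ and $m(y)\ge0$, the data $Z+y\Delta\phi$ have the same fit, with dual function $v+y\phi$. For $0\le y\le y_0$, (3.1) shows that the translation reduces the density by a factor of at most $\exp(CH^2)=n^{o(1)}$.

Suppose now that every $Z$ in an event $\mathscr A$ satisfies the three conditions above, and that $Z+y\Delta\phi\in\mathscr B$ for a set of $y\in[0,y_0]$ of measure at least $s$. Then

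$$sP(\mathscr A)\le\int_0^{y_0}P(Z\in\mathscr A,\ Z+y\Delta\phi\in\mathscr B)\,dy\preceq\kappa^{3/2}P(\mathscr B),\tag{5.2}$$

where the integral is an ordinary one.

(iii) *Creating a near contact.* For a design point $T$, let $\mathscr A_T$ be the event that $\mathscr E'$ holds, $T$ is a regular breakpoint, and at most $k$ breakpoints are fragile. Only $T$ at least $\kappa_0$ from the boundary need be considered. Let $\mathscr B_T$ be the event that:

- $|u|\le C\ell^4$, $T$ is isolated, (5.1) holds on $[T-q/2,T+r]$, and at most $k$ other breakpoints are fragile;
- the leftmost maximizer $t'$ of $v$ on $J_T$ is at least $r$ from both ends of $J_T$, and $a-v(t')\le s$;
- $\Omega(t',\kappa')\le2H\kappa'^{1/2}$ for some $\kappa'$ in the second list.

On $\mathscr A_T$, use a scale from the first list supplied by $\mathscr E'$ at $T$, and the bump to the right of $T$. Initially $a-v\ge qr^{3/2}>s$ on $J_T$, while $m(y_0)\le0$. So $0\le m(y)\le s$ on a set of measure at least $s$.

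For such $y$, the translated data belong to $\mathscr B_T$. Indeed, $v$ changes only on $[T+2r,T+r/q-r]$, which does not affect the status of any other breakpoint. Also, $\xi$ changes pointwise by at most $CHr^{-1/2}$, so $\Omega(t',\kappa')$ changes by $o(H\kappa'^{1/2})$ at each scale in the second list. Summing (5.2) over the first list gives

$$P(\mathscr A_T)\preceq r^{3/2}s^{-1}P(\mathscr B_T)=q^{-3}\varepsilon^{-3/8}P(\mathscr B_T).\tag{5.3}$$

(iv) *Moving away from the subgrid.* Let $\mathscr C_T$ be the event that $T$ is fragile and at most $k$ other breakpoints are fragile. On $\mathscr B_T\setminus\mathscr C_T$, take $t'$ and $\kappa'$ as above. At most one point of $\Gamma$ is within $5\kappa'$ of $t'$. So one of the two bumps centered at $t'\pm3\kappa'$ has its support inside $J_T$ and at least $q\varepsilon$ from $\Gamma$.

For this bump, $m(0)>2s$ because $T$ has no rival, and $m(y_0)\le s$. Thus $s<m(y)\le2s$ on a set of measure at least $s$. For such $y$, the translated data lie in $\mathscr C_T$, and $t'$ is still the leftmost maximizer on $J_T$. The target events for different values of $t'$ are therefore disjoint. Summing (5.2) over $t'$, the scale and the side gives

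$$P(\mathscr B_T)\preceq\{1+(q\varepsilon)^{3/2}s^{-1}\}P(\mathscr C_T)\preceq q^{-3/2}P(\mathscr C_T).\tag{5.4}$$

(v) *Counting.* At most $k+1$ of the events $\mathscr C_T$ can occur together. By (5.3) and (5.4),

$$\sum_TP(\mathscr A_T)\le q^{-5}\varepsilon^{-3/8}(k+1)\le2q^2N.$$

Hence the probability that at least $qN$ of the $\mathscr A_T$ occur is at most $2q$. Lemma 5.1 and part (i) complete the proof. □

PROOF OF THE LOWER BOUND IN THEOREM 2.2. For each cell $Q$, choose a smooth $\psi_Q$ with values in $[0,1]$ which vanishes outside $Q$ and within $q\varepsilon/2$ of its ends, and equals 1 at points of $Q$ at least $q\varepsilon$ from its ends. Using rescaled copies of a fixed ramp makes $\|\Delta\psi_Q\|$ of exact order $(q\varepsilon)^{-3/2}$. The variables

$$X_Q=\langle\xi,\Delta\psi_Q\rangle/(\sigma\|\Delta\psi_Q\|)$$

are independent and standard normal. Replace them by $(1-q^2)^{1/2}X_Q+qX_Q^\circ$, where the $X_Q^\circ$ are new independent standard normal variables, and retain the orthogonal part of $\xi$. This produces data

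$$Z^\circ=Z+\Delta\omega,\qquad\omega=\sum_Q\omega_Q\psi_Q,$$

with the same distribution and the same cell sums as $Z$.

It is overwhelming that all $|X_Q|$ and $|X_Q^\circ|$ are at most $\ell$. In that case, uniformly in $Q$,

$$\omega_Q=c_Qq^{5/2}\varepsilon^{3/2}(X_Q^\circ+o(1)),\qquad c\le c_Q\le C,$$

and so $|\omega|\le q\varepsilon^{3/2}/2$.

For each fragile $T$, let $t''$ be its leftmost rival. Call $T$ *activated* if $X_Q^\circ\ge1$ for the cell containing $t''$, and $X_Q^\circ\le-1$ for every cell meeting $[T-\varepsilon,T+\varepsilon]$. Given $Z$, these events are independent for different $T$, with probabilities bounded below. By Proposition 5.1, at least $ck$ breakpoints are activated with probability tending to 1.

Let $h^\circ,b^\circ,v^\circ$ belong to the unrestricted fit to $Z^\circ$, and put $w=v^\circ-v-\omega$. Then $\Delta w=h-h^\circ$ and $s_jw(T_j)\le\max|\omega|\le\eta$, so Lemma 3.1 applies on $\mathscr E$. Moreover, $w\le a-v-\omega$, with equality at the positive breakpoints of $h^\circ$. At an activated $T$,

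$$w(t'')\le-s,\qquad(a-v-\omega)(T+x)\ge\tfrac12q|x|^{3/2}\quad\text{for }-q/2\le x\le r.\tag{5.5}$$

We claim that $w^\sharp(T)\ge q^4r/2$. There are three cases.

First, suppose that $h^\circ$ has a negative breakpoint within $q/2$ of $T$. There $v^\circ=-a$ and $v\ge a/2$, so $|w|\ge a$.

Second, suppose that $h^\circ$ has a positive breakpoint $T+x$ with $-q/2\le x\le r$. Comparing $w$ at this point and at $t''$, (5.5) gives

$$w^\sharp(T)\ge\frac{s+q|x|^{3/2}/2}{|x|+r/q}\ge\min\Big\{\frac{qs}{2r},\frac{qr^{1/2}}4\Big\}=\frac{q^4r}2.$$

In the remaining case, every breakpoint of $h^\circ$ within $q/2$ of $T$ is positive and lies to the right of $T+r$. Let $\varphi(t)=(T+r-t)\Phi(2(t-T)/q)$. Then $\sum\varphi b=rb(T)\ge qr$ and $\sum\varphi b^\circ\le0$. Summation by parts gives

$$qr\le\langle\Delta\varphi,\Delta w\rangle\le Cq^{-1}w^\sharp(T),$$

and the claim follows.

A unit interval contains at most $2/q$ activated breakpoints. Summing Lemma 3.1 over all of them yields

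$$kq^8r^2\preceq q^{-1}\big(\|h-h^\circ\|^2+N\eta^2\big).$$

Here $kq^9r^2=q^{16}N\varepsilon^{15/8}$ and $\eta^2\preceq\varepsilon^3$. So, for $\nu'$ small enough,

$$P\big(\|h-h^\circ\|^2>4q^{17}N\varepsilon^{15/8}\big)\to1.\tag{5.6}$$

Finally, let $\check h$ be any function of the cell sums, and let $\mathscr S$ be the set of data for which $\|h-\check h\|^2\le q^{17}N\varepsilon^{15/8}$. The statistic $\check h$ takes the same value at $Z$ and $Z^\circ$, so (5.6) gives $P(Z\in\mathscr S,Z^\circ\in\mathscr S)\to0$. Two jointly normal standard variables with positive correlation are conditionally i.i.d. given a common normal component. Hence $Z$ and $Z^\circ$ can be realized as conditionally i.i.d. vectors, and Jensen's inequality gives

$$P(Z\in\mathscr S)^2\le P(Z\in\mathscr S,\ Z^\circ\in\mathscr S)\to0.$$

Taking $17\nu'\le2\nu$ proves the lower bound, and completes the proofs of Theorems 2.2 and 2.1. □
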